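# Testing High Dimensional Partially Linear Models without Observing the Nonparametric Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** We test the $p$ linear coefficients of a partially linear model when the covariate in the nonparametric part is never observed and confounds the regressors. The regressor noise is an unknown bounded linear mixture of independent sub-Gaussian components. The effect of the hidden covariate on the regressors may have any strength, but must be approximable by few basis functions. Under growth conditions that allow $p$ almost as large as $n^2$, we construct an empirical likelihood test with a chi-square null limit and derive its local power. For independent or autoregressive non-Gaussian noise, it detects dense signals at the same rate as if there were no confounder. For i.i.d. noise with unit variance and Fisher information $J$, under a regularity condition and a stronger growth condition, we find the exact minimax power against dense local alternatives. Hidden confounding multiplies the effective sample size by $1-1/J$, which vanishes only for Gaussian noise.

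**Keywords** Empirical likelihood, Fisher information, hidden confounding, minimax power, partially linear models.

## 1 Introduction

Liu, Ren and Zhang [1] asked whether tumour thickness in 342 melanoma patients is related to 20189 gene expressions, once nonlinear environmental effects are allowed for. Their model is

$$Y_i=X_i^{\mathrm T}\beta+g(T_i)+\varepsilon_i,\qquad X_i=\eta(T_i)+\Gamma F_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i\in\mathbb R^p$, the environmental variable $T_i$ acts on both $X_i$ and $Y_i$, and $F_i$ is standardized noise. After subtracting $X_i^{\mathrm T}\beta_0$ from the response, their problem is to test

$$H_0:\beta=0\quad\text{vs}\quad H_1:\beta\ne0.\tag{2}$$

Their test needs $T_i$ to be recorded. Variables such as tumour purity or laboratory conditions often are not. We study (2) when only the pairs $(X_i,Y_i)$ are observed.

Without confounding, dense signals become detectable at $\|\beta\|^2\asymp\sqrt p/n$; see [2, 3]. An empirical likelihood test was given in [4], and [1, 5] allow an observed nonparametric covariate. A hidden $T$ adds $\mathrm{Cov}(\eta(T),g(T))$ to $\mathrm{Cov}(X,Y)$, which matters once the total variance of $\eta(T)$ reaches $\sqrt p/n$. Principal components reveal a factor only at the much larger variance $\sqrt{p/n}$ (see [6]), so removing them does not suffice. The effect of such adjustment on low dimensional tests is studied in [7]. Hidden confounders are treated in [8] under sparsity and dense confounding, and in [9] under pervasive factors. Weak factors are handled in [10] for a coefficient in panel data, and confounding strength is estimated in [11] for Gaussian models with $p<n$.

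That non-Gaussianity can identify coefficients in latent variable models is an old idea [12–14]. The closest work to ours is [15, 16]. There, for a scalar treatment and observed controls, non-Gaussian noise is shown to give estimating equations that are orthogonal to the nuisance to high order. Our polynomial instruments are of that kind. Fisher information is also known to govern detection in non-Gaussian spiked matrices [17].

This paper makes two contributions. First, we give a test whose null limit is unaffected by a hidden confounder of low approximate rank, whatever its strength. It uses neither $\Gamma$ nor the law of $F_i$, and needs no smoothness of $g$. For independent or autoregressive non-Gaussian noise it detects dense signals at the rate $\sqrt p/n$.

Second, we determine what the confounder must cost when the noise is i.i.d. and regular. Against dense local alternatives with $\|\beta\|^2\ge\lambda\,\mathrm{Var}(Y)\sqrt p/n$, the minimax power at level $\alpha$ tends to

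$$\Phi\Big\{\Big(1-\frac1J\Big)\frac{\lambda}{\sqrt2}-z_\alpha\Big\},\qquad z_\alpha=\Phi^{-1}(1-\alpha).\tag{3}$$

The test of [2] has power $\Phi(\lambda/\sqrt2-z_\alpha)$ when there is no confounder. Thus the confounder costs a fraction $1/J$ of the sample. This is nothing for uniform or discrete noise and everything for Gaussian noise. To our knowledge, both contributions are new.

Section 2 presents the test, Section 3 its optimality, and Section 4 the limitations. Proofs are in the Appendix.

## 2 The Proposed Test

A confounder shifts a noise variable $d$ by some amount $u$, whereas a true effect makes the response correlated with $d$ itself. We therefore look for a function $\phi$ such that $E\phi(d+u)$ is very flat in $u$ but $E\{d\,\phi(d)\}\neq0$.

Fix an integer $L\ge1$ and a polynomial $\phi$ of degree $D>L$. For a law $\pi$ with finite moments, let $\phi[\pi]$ be the polynomial that differs from $\phi$ by a polynomial of degree at most $L$ and satisfies

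$$\int\phi[\pi]^{(l)}\,d\pi=0,\qquad l=0,\dots,L.\tag{4}$$

This system is triangular. Its solution is unique, and its coefficients are polynomials in the moments of $\pi$. Fix also a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

Set aside two pilot samples of size $n_0=\lfloor n/\log n\rfloor$, and number the remaining observations $1,\dots,N$.

*Step 1: the filter.* Let $Q$ project onto the orthogonal complement of the $r$ leading right singular vectors of the first pilot design matrix, with $r$ as in A2 below. Put $Z_i=QX_i$.

*Step 2: the instruments.* In the second pilot sample, let $\bar Y$ be the mean response and $\hat\pi_j$ the empirical law of the $j$th coordinate of $Z$. Put

$$\hat\phi_j(x)=\phi[\hat\pi_j](x)\,\chi(x/\log n).$$

Reset $\hat\phi_j$ to zero if, in that sample,

$$\max_i|Z_{ij}|>\log n\quad\text{or}\quad\Big|\frac1{n_0}\sum_i(Y_i-\bar Y)\hat\phi_j(Z_{ij})\Big|>\frac{(\log n)^{D+2}}{\sqrt n}.\tag{5}$$

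*Step 3: the empirical likelihood.* In the main sample, define

$$V_i=(Y_i-\bar Y)\big(\hat\phi_1(Z_{i1}),\dots,\hat\phi_p(Z_{ip})\big)^{\mathrm T},\qquad U_i=V_i^{\mathrm T}\sum_{l<i}V_l,$$

$$l_n=-2\log\sup\Big\{\prod_{i=1}^N Nq_i:\ q_i\ge0,\ \sum_iq_i=1,\ \sum_iq_iU_i=0\Big\}.$$

Let $W_n=\mathrm{sign}(\sum_iU_i)\sqrt{l_n}$, and reject $H_0$ when $W_n>z_\alpha$. The martingale form of a degenerate U-statistic is taken from [18], and empirical likelihood for martingales from [19].

The triples $(T_i,\varepsilon_i,F_i)$ are i.i.d., and $T_i$ takes values in any measurable space. The model may change with $n$, but the constants $K$ and $\kappa>0$ below are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, and $\|\cdot\|_q$ for the $L^q$ norm.

**A1** $F_i$ is independent of $(T_i,\varepsilon_i)$. Its $p$ coordinates are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. Also $\|\Gamma\|\le K$.

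**A2** $\eta(t)=\Lambda B(t)+e(t)$, where $\Lambda$ is any $p\times r$ matrix, $EB(T)B(T)^{\mathrm T}=I_r$, $\sup_t\|B(t)\|^2\le Kr$ and $\sup_t|e(t)|_\infty^2\le Kr/n$.

**A3** $Y_i$ has sub-Gaussian norm at most $K$, and $\sigma^2=\mathrm{Var}(Y_i)\ge1/K$.

**A4** $1\le r^2\le n^{-\kappa}\min(\sqrt p,\,n/\sqrt p)$.

**Remark 2.1** Only $r$ is used by the test; $B$ and $\Lambda$ are unknown. Suppose, as in [1], that $T$ has a density on $[0,1]$ bounded away from zero and infinity, and let the $\eta_j$ have uniformly bounded $C^h$ norms. Orthonormalized B-splines then give A2 with $r\asymp n^{1/(2h+1)}$; see [20]. For $p\ge n$, A4 allows $p=O(n^a)$ for every $a<2-4/(2h+1)$. For fixed $r$, it allows every $a<2$. Nuisance regressors may be included in $T$ whenever A1 and A2 hold for the enlarged variable.

Let $d=\Gamma F_1$, and let $\phi_j=\phi[\text{law of }d_j]$. Define

$$\boldsymbol\phi=(\phi_1(d_1),\dots,\phi_p(d_p))^{\mathrm T},\qquad \Sigma_\phi=E\boldsymbol\phi\boldsymbol\phi^{\mathrm T},\qquad\Theta=E\boldsymbol\phi\,d^{\mathrm T}.$$

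**Theorem 2.1** *Suppose that* A1–A4 *hold, $(L+1)\kappa>1$, and $\liminf p^{-1}\mathrm{tr}\,\Sigma_\phi>0$. Then, under $H_0$, $W_n\xrightarrow{d}N(0,1)$ and $l_n\xrightarrow{d}\chi_1^2$.*

To describe the power, consider the dense local alternatives

$$|\Gamma^{\mathrm T}\beta|_\infty\le n^{-1/2}p^{-1/4}\log n.\tag{6}$$

They include a signal of squared length $O(\sqrt p/n)$ spread evenly over a fixed fraction of the components.

**Theorem 2.2** *Under the conditions of Theorem* 2.1 *and* (6),

$$W_n-\mu_n\xrightarrow{d}N(0,1),\qquad\mu_n=\frac{N\|\Theta\beta\|^2}{\sqrt2\,\sigma^2\|\Sigma_\phi\|_F}.$$

The confounder enters $\mu_n$ only through $\sigma^2$. In particular, $\beta$ may lie in the column space of $\Lambda$.

**Corollary 2.3** *Assume* A1–A4 *and* (6). *Let the $F_{ij}$ have a fixed non-Gaussian law, and let $\Gamma_{jk}=\varrho^{j-k}1\{j\ge k\}$ for a fixed, unknown $\varrho\in(-1,1)$. There is an $L$ with $(L+1)\kappa>1$ for which the cumulant of order $L+2$ of that law is nonzero. For any such $L$ and $\phi(x)=x^{L+1}$, Theorems* 2.1 *and* 2.2 *apply, and $\mu_n\asymp n\|\beta\|^2/\sqrt p$.*

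**Remark 2.2** For $L=2$, the cumulant in question is the excess kurtosis $\Delta$ in Assumption A1 of [1]. It does not appear in the limits obtained there, but here it supplies the power.

## 3 The Optimal Power

We now add two assumptions.

**B1** $\Gamma=I_p$, and all $F_{ij}$ have a common law $f$ that does not depend on $n$.

**B2** $1\le r^7\le n^{-\kappa}\min(\sqrt p,\,n/\sqrt p)$.

Let $\xi$ have law $f$. Its Fisher information is

$$J=\sup\big[\{Eh'(\xi)\}^2:\ h\in C_c^\infty,\ Eh(\xi)^2\le1\big].$$

It equals $\int f'^2/f$ if there is an absolutely continuous density, also written $f$, and is infinite otherwise. Since the variance is one, $J\ge1$, with equality only for the Gaussian law. When the denominator is positive, define

$$\mathrm{eff}(\phi)=\frac{\{E\,\xi\,\phi[f](\xi)\}^2}{E\,\phi[f](\xi)^2}.$$

Each constraint in (4) can reduce efficiency, so we want $L=1$. This requires a filter that also removes weak factors concentrated on few coordinates.

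Let $m=\lceil rn^{\kappa/2}\rceil$, and partition the coordinates into blocks of sizes between $m$ and $2m$. Put $\epsilon_k=(\log n)^2\sqrt{kmr/n}$, and let $\mathbf X$ be the first pilot design matrix. The *block filter* is any measurably chosen block diagonal orthogonal projection $Q$, with corank $r$ in each block, such that

$$\|\mathbf X_SQ_S\|\le\sqrt{n_0}\,(1+2\epsilon_k)\quad\text{for every }k\text{ and every union }S\text{ of }k\text{ blocks}.\tag{7}$$

The subscript $S$ denotes restriction to those coordinates. If no such projection exists, take $Q=I_p$.

**Theorem 3.1** *Assume* A1–A3, B1, B2 *and* (6), *which includes $H_0$. Use the block filter, $L=1$, and any $\phi$ with $E\phi[f](\xi)^2>0$. Then*

$$W_n-\mathrm{eff}(\phi)\frac{N\|\beta\|^2}{\sigma^2\sqrt{2p}}\xrightarrow{d}N(0,1).$$

*If $f$ is not Gaussian, then for every $\epsilon>0$ some polynomial $\phi$ has $\mathrm{eff}(\phi)>1-1/J-\epsilon$.*

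The converse uses a regularity condition.

**B3** Either $J=\infty$, or $f$ has a positive absolutely continuous density whose score $\psi=-f'/f$ satisfies $\|\psi(\xi)\|_4<\infty$ and

$$\Big\|\frac{f(\xi-u)}{f(\xi)}-1-u\psi(\xi)\Big\|_4=O(u^2)\quad\text{as }u\to0.$$

Examples are the uniform law, discrete laws, finite Gaussian location mixtures, and densities whose logarithm is a polynomial.

Fix $f$, $\lambda>0$, $\alpha\in(0,1)$ and a sufficiently large $K$. Among the models satisfying A1–A3 and B1, let $\mathcal P_0$ consist of those with $\beta=0$. Let $\mathcal P_1$ consist of those satisfying (6) and $\|\beta\|^2\ge\lambda\sigma^2\sqrt p/n$. The minimax power is

$$\Pi_n=\sup\Big\{\inf_{\mathcal P_1}E\mathcal T:\ \sup_{\mathcal P_0}E\mathcal T\le\alpha\Big\}.$$

Here $\mathcal T$ ranges over all randomized tests based on $(X_i,Y_i)_{i\le n}$, including tests that know $f$.

**Theorem 3.2** *Under* B2 *and* B3, *$\Pi_n$ converges to* (3).

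The constant has a simple interpretation. A small true effect perturbs the law of $X_j$ given $Y$ in the direction of the function $x$. A small hidden shift perturbs it in the direction $\psi(x)$. The squared $L^2(f)$ distance from $x$ to the line spanned by $\psi$ is $1-1/J$.

**Remark 3.1** The least favourable models have a scalar uniform $T$, and $g$ and the $\eta_j$ are small multiples of $\cos(2\pi t)$. The loss therefore already occurs in the smooth model of [1]. The bound $\limsup\Pi_n\le$ (3) needs only A4 in place of B2.

**Remark 3.2** If $f$ is symmetric, the polynomials in Theorem 3.1 can be taken odd, and then they satisfy (4) with $L=2$. If A4 holds with $\kappa>1/3$, the principal component test of Section 2 therefore comes arbitrarily close to (3).

**Remark 3.3** If $f$ is non-Gaussian and has infinite support, the polynomial can be estimated. The nearly optimal choices are $\phi=x-G_D$ for large $D$, where $G_D$ minimizes $EG(\xi)^2$ over polynomials of degree at most $D$ with $EG'(\xi)=1$. One may replace $E\xi^k$ in this problem by the average of $Z_{ij}^k\chi(Z_{ij}/\log n)$ over all entries of the second pilot sample.

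## 4 Discussion

Under our assumptions, a smooth confounder need not be recorded for (2) to be tested at the unconfounded rate, provided the regressor noise is non-Gaussian in a usable way. For regular i.i.d. noise, the remaining cost is exactly the factor $1-1/J$.

The results have limits. The confounder must act additively on the regressors, with noise independent of it. Power is established only for the dense local alternatives (6). If $\Gamma$ mixes so many components that every $d_j$ is nearly Gaussian, Theorem 2.1 still applies, but $\Theta$ may be small. Exact optimality is proved only under B1, and we know no polynomial time algorithm for the block filter. The exponents in A4 and B2 have not been optimized. All statements are asymptotic, and no numerical study is reported.

## References

[1] Liu Y, Ren M, and Zhang S, Empirical likelihood test for regression coefficients in high dimensional partially linear models, *J. Syst. Sci. Complex.*, 2021, **34**: 1135–1155.

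[2] Zhong P S and Chen S X, Tests for high-dimensional regression coefficients with factorial designs, *J. Amer. Statist. Assoc.*, 2011, **106**: 260–274.

[3] Ingster Y I, Tsybakov A B, and Verzelen N, Detection boundary in sparse regression, *Electron. J. Stat.*, 2010, **4**: 1476–1526.

[4] Peng L, Qi Y, and Wang R, Empirical likelihood test for high dimensional linear models, *Statist. Probab. Lett.*, 2014, **86**: 85–90.

[5] Shi H, Sun B, Yang W, and Guo X, Tests for ultrahigh-dimensional partially linear regression models, arXiv:2304.07546.

[6] Paul D, Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, *Statist. Sinica*, 2007, **17**: 1617–1642.

[7] Bhattacharya S, Dey R, and Mukherjee R, PC adjusted testing for low dimensional parameters, arXiv:2209.10774.

[8] Guo Z, Ćevid D, and Bühlmann P, Doubly debiased lasso: High-dimensional inference under hidden confounding, *Ann. Statist.*, 2022, **50**: 1320–1347.

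[9] Fan J, Lou Z, and Yu M, Are latent factor regression and sparse regression adequate? *J. Amer. Statist. Assoc.*, 2024, **119**: 1076–1088.

[10] Armstrong T B, Weidner M, and Zeleneev A, Robust estimation and inference in panels with interactive fixed effects, arXiv:2210.06639.

[11] Rendsburg L, Vankadara L C, Ghoshdastidar D, and von Luxburg U, A consistent estimator for confounding strength, arXiv:2211.01903.

[12] Geary R C, Inherent relations between random variables, *Proc. Roy. Irish Acad. A*, 1942, **47**: 63–76.

[13] Reiersøl O, Identifiability of a linear relation between variables which are subject to error, *Econometrica*, 1950, **18**: 375–389.

[14] Hoyer P O, Shimizu S, Kerminen A J, and Palviainen M, Estimation of causal effects using linear non-Gaussian causal models with hidden variables, *Int. J. Approx. Reason.*, 2008, **49**: 362–378.

[15] Mackey L, Syrgkanis V, and Zadik I, Orthogonal machine learning: Power and limitations, *Proc. ICML*, 2018.

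[16] Jin J, Mackey L, and Syrgkanis V, It's hard to be normal: The impact of noise on structure-agnostic estimation, arXiv preprint, 2025.

[17] Perry A, Wein A S, Bandeira A S, and Moitra A, Optimality and sub-optimality of PCA I: Spiked random matrix models, *Ann. Statist.*, 2018, **46**: 2416–2451.

[18] Hall P, Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, 1984, **14**: 1–16.

[19] Mykland P A, Dual likelihood, *Ann. Statist.*, 1995, **23**: 396–421.

[20] Newey W K, Convergence rates and asymptotic normality for series estimators, *J. Econometrics*, 1997, **79**: 147–168.

[21] Vershynin R, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] Boucheron S, Bousquet O, Lugosi G, and Massart P, Moment inequalities for functions of independent random variables, *Ann. Probab.*, 2005, **33**: 514–560.

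[23] Marcinkiewicz J, Sur une propriété de la loi de Gauss, *Math. Z.*, 1939, **44**: 612–618.

[24] Kagan A M, Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments, *Probl. Inf. Transm.*, 1976, **12**: 98–115.

[25] Janson S, Random regular graphs: Asymptotic distributions and contiguity, *Combin. Probab. Comput.*, 1995, **4**: 369–405.

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. An event is *typical* if its probability tends to one. A4, which follows from B2, gives $n^\kappa\le\sqrt p\le n^{1-\kappa}$.

For a filter $Q$, put

$$P=I_p-Q,\qquad A=Q\Gamma,\qquad R(t)=Q\eta(t),\qquad\delta_j=\sup_t|R_j(t)|,$$

so that $Z=AF+R(T)$. For a matrix, the subscript $j$ denotes a row. Call the filter *adequate* if, typically,

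$$\mathrm{tr}\,P\le n^{-c}p,\qquad\sum_j\delta_j^2+\sum_j\min(1,n\delta_j^{2L+2})\le n^{-c}\sqrt p.\tag{8}$$

**Lemma A.1** *Under the conditions of Theorem* 2.1, *the principal component filter is adequate. Under those of Theorem* 3.1, *the block filter is adequate.*

*Proof* Write the first pilot matrix as $\mathbf X=\mathbf B\Lambda^{\mathrm T}+\mathbf e+\mathbf F\Gamma^{\mathrm T}$. Since $E\|\mathbf B^{\mathrm T}\mathbf B/n_0-I_r\|_F^2\le Cr^2/n_0\to0$, typically $\mathbf B^{\mathrm T}\mathbf B\succeq(n_0/2)I_r$. By A2,

$$\delta_j^2\le Cr\|Q_j\Lambda\|^2+C(r/n)(1+|P_j|_1^2).\tag{9}$$

We use [21, Theorem 4.6.1]: for a set $S$ of columns, with probability at least $1-2e^{-t^2}$,

$$\sup_{\|u\|=1}\big|\|\mathbf F_Su\|-\sqrt{n_0}\big|\le C(\sqrt{|S|}+t).\tag{10}$$

*Principal components.* Let $M=\mathbf B\Lambda^{\mathrm T}$ and $\hat M=\mathbf XP$. As $\hat M$ is a best rank $r$ approximation of $\mathbf X$, we have $\|\hat M-M\|_F^2\le2\langle\hat M-M,\mathbf X-M\rangle$. Since $\hat M-M$ has rank at most $2r$ and $\hat MQ=0$,

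$$\|MQ\|_F\le\|\hat M-M\|_F\le2\sqrt{2r}\,\|\mathbf F\Gamma^{\mathrm T}\|+2\|\mathbf e\|_F.$$

Thus, typically, $\|Q\Lambda\|_F^2\lesssim r(1+p/n)$. Also $\sum_j|P_j|_1^2\le pr$, so (9) and A4 give

$$\sum_j\delta_j^2\lesssim r^2(1+p/n)\le2n^{-\kappa}\sqrt p.$$

Now $\min(1,n\delta_j^{2L+2})\le n^{1/(L+1)}\delta_j^2$, $(L+1)\kappa>1$ and $\mathrm{tr}\,P=r$. This proves (8).

*Blocks.* Let $P_{\mathbf B}$ project onto the column space of $\mathbf B$. Typically, for every $k$ and every union $S$ of $k$ blocks, each of

$$\sup_{\|u\|=1}\big|\|\mathbf F_Su\|-\sqrt{n_0}\big|,\qquad\|P_{\mathbf B}\mathbf F_S\|,\qquad\|\mathbf e_S\|$$

is at most $\sqrt{n_0}\,\epsilon_k$. For the first, use (10) with $t^2=Ck\log n$ and a union bound. For the second, $\mathbf B$ is independent of $\mathbf F$, so typically every column of $P_{\mathbf B}\mathbf F$ has squared norm at most $Cr\log n$. The third follows from A2.

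On this event, (7) holds for a projection that annihilates the columns of $\Lambda$ block by block. Hence the block filter exists. For any $Q$ satisfying (7), take a unit vector $u$ in the range of $Q_S$ and put $x=\|\mathbf B\Lambda_S^{\mathrm T}u\|/\sqrt{n_0}$. Expanding $\|(\mathbf X_S-\mathbf e_S)u\|^2$ gives

$$x^2-2\epsilon_kx+1-2\epsilon_k\le(1+3\epsilon_k)^2.$$

So $x^2\le C(\epsilon_k+\epsilon_k^2)$, and therefore $\|Q_S\Lambda_S\|_F^2\le Cr(\epsilon_k+\epsilon_k^2)$.

Let $w_1\ge w_2\ge\cdots$ be the values of $\|Q_S\Lambda_S\|_F^2$ on single blocks. Taking the $k$ largest gives $w_k\lesssim r\{\sqrt{mr/(nk)}+mr/n\}$. By (9), the sum of $\delta_j^2$ over the corresponding block is at most $C(rw_k+mr^2/n)$. Squaring and summing over at most $p/m$ blocks, we obtain from B2

$$n\sum_j\delta_j^4\lesssim mr^6(1+p/n)\lesssim n^{-\kappa/2}\sqrt p.$$

Finally, $\sum_j\delta_j^2\le(p\sum_j\delta_j^4)^{1/2}\le n^{-c}\sqrt p$ and $\mathrm{tr}\,P\le pr/m$. This proves (8) for $L=1$. ∎

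**Lemma A.2** *Let $F$ satisfy* A1, *let $\|A\|\le K$, and suppose $|h_j'(x)|+|h_j''(x)|\le M(1+|x|)^D$. For $H=\sum_ju_jh_j((AF)_j)$ and fixed $q\ge2$, we have $\|H-EH\|_q\lesssim M\|u\|$.*

*Proof* Let $H^{(k)}$ be $H$ with $F_k$ replaced by an independent copy $F_k'$. The moment form of the Efron–Stein inequality [22, Theorem 2] gives

$$\|H-EH\|_q\le C_q\Big\|\Big\{\sum_k(H-H^{(k)})^2\Big\}^{1/2}\Big\|_q.$$

Put $\Xi=1+|AF|_\infty+|F|_\infty+|F'|_\infty$ and $v_j=u_jh_j'((AF)_j)$. By Taylor's formula,

$$|H-H^{(k)}|\le\Xi\,|(A^{\mathrm T}v)_k|+CM\Xi^{D+2}\sum_jA_{jk}^2|u_j|.$$

The matrix $(A_{jk}^2)$ has row and column sums at most $K^2$, and hence norm at most $K^2$. The sum of squares is therefore at most $CM^2\Xi^{2D+4}\|u\|^2$. Every fixed moment of $\Xi$ is $\lesssim1$. ∎

Let $\gamma=\Gamma^{\mathrm T}\beta$ and $\theta=\Theta\beta$. By (6), $\|\gamma\|^2\lesssim\sqrt p/n$. The variable $Y^\circ=Y-EY-\gamma^{\mathrm T}F$ is a centered sub-Gaussian function of $(T,\varepsilon)$, so it is independent of $F$. The next lemma compares $V$ with the centered vector $V^\circ=Y^\circ\boldsymbol\phi$.

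**Lemma A.3** *Assume* A1–A4 *and* (6), *and let the filter be adequate. Conditionally on pilot samples in a typical event,*

$$\|\theta\|^2\lesssim\frac{\sqrt p}{n},\qquad\|EV-\theta\|^2\le n^{-c}\frac{\sqrt p}{n},\qquad\|\mathrm{Cov}(V-V^\circ)\|_F\le n^{-c}\sqrt p.\tag{11}$$

*Proof* *Calibration.* Put $\chi_k(x)=(x/\log n)^k\chi(x/\log n)$ for $0\le k\le D$. These functions and their derivatives of any fixed order are bounded. By sub-Gaussian concentration and a union bound, typically the second pilot averages of $Y$, $Y\chi_k(Z_j)$ and $\chi_k^{(l)}(Z_j)$, $l\le L$, are all within $Cn^{-1/2}\log n$ of their means.

Consider a coordinate that passes the first screen in (5), before the second screen is applied. Rescaling (4) shows that $\hat\phi_j$ is a combination of the $\chi_k$ with coefficients $O((\log n)^D)$. Its derivatives of orders $0,\dots,L$ have pilot average zero. Hence

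$$|E\hat\phi_j^{(l)}(Z_j)|\lesssim n^{-1/2}\ \ (l\le L),\qquad\sup_x|\hat\phi_j^{(l)}(x)|\lesssim1\ \ (l\le L+1).\tag{12}$$

Moreover, the average in (5) is within $Cn^{-1/2}(\log n)^{D+1}$ of $EV_j$.

*Confounding bias.* Let $a_j(u)=E\hat\phi_j((AF)_j+u)$. Then $Ea_j^{(l)}(R_j(T))=E\hat\phi_j^{(l)}(Z_j)$. Taking suprema over $[-\delta_j,\delta_j]$,

$$\sup|a_j^{(l)}|\le|E\hat\phi_j^{(l)}(Z_j)|+2\delta_j\sup|a_j^{(l+1)}|.$$

If $\delta_j\le1$, downward induction from $l=L$ gives $\sup|a_j'|\lesssim n^{-1/2}+\delta_j^L$. Put $b_j=E\{Y^\circ a_j(R_j(T))\}$. As $EY^\circ=0$,

$$|b_j|\lesssim n^{-1/2}\delta_j+\delta_j^{L+1},\qquad|a_j(R_j(T))|\lesssim n^{-1/2}+\delta_j.\tag{13}$$

Both bounds are immediate if $\delta_j>1$. By (12) and $|\bar Y-EY|\lesssim n^{-1/2}$,

$$|EV_j-b_j-\hat\theta_j|\lesssim n^{-1},\qquad\text{where }\hat\theta_j=E\{\gamma^{\mathrm T}F\,\hat\phi_j(Z_j)\}.\tag{14}$$

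*Signal.* Expand $\hat\phi_j(Z_j)$ and $\hat\phi_j'(Z_j)$ in $F_k$ about zero, with integral remainders. Using $EF_k=0$ and $EF_k^2=1$, we get

$$\hat\theta_j=(A\gamma)_jE\hat\phi_j'(Z_j)+\sum_k\gamma_kA_{jk}^2\int_0^1E\big\{(tF_k^3-F_k)\,\hat\phi_j''(Z_j-tA_{jk}F_k)\big\}\,dt.\tag{15}$$

The same identity holds for $\theta_j$ with $(\Gamma,\phi_j,d_j)$ in place of $(A,\hat\phi_j,Z_j)$, and there the first term vanishes by (4). Therefore

$$|\theta_j|\lesssim|\gamma|_\infty,\qquad|\hat\theta_j|\lesssim|\gamma|_\infty+n^{-1/2}|(A\gamma)_j|\le n^{-1/2-c}.\tag{16}$$

This proves the first bound in (11).

*Good coordinates.* Call $j$ good if $\|P_j\|$, $\delta_j$ and $n\delta_j^{2L+2}$ are all at most $n^{-c}$. Since $\sum_j\|P_j\|^2=\mathrm{tr}\,P$, (8) shows that for small enough $c$ all but $n^{-c}p$ coordinates are good. For good $j$, $Z_j$ is uniformly sub-Gaussian, so typically all good coordinates pass the first screen. By (13), (14) and (16) they have $|EV_j|\le n^{-1/2}$, so they also pass the second.

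For good $j$ and fixed $q$, we have $\|A_j-\Gamma_j\|+\|Z_j-d_j\|_q\le n^{-c}$. The moments of $\hat\pi_j$ up to order $D$ are therefore within $n^{-c}$ of those of $d_j$. The same holds for the coefficients of $\phi[\hat\pi_j]$ and $\phi_j$. Sub-Gaussian tails make the cutoff negligible, so for $l\le2$, uniformly in $k$ and $t\in[0,1]$,

$$\big\|\hat\phi_j^{(l)}(Z_j-tA_{jk}F_k)-\phi_j^{(l)}(d_j-t\Gamma_{jk}F_k)\big\|_4\le n^{-c}.\tag{17}$$

Also $\sum_k|A_{jk}^2-\Gamma_{jk}^2|\le n^{-c}$. Subtracting the two versions of (15) gives, for good $j$,

$$|\hat\theta_j-\theta_j|\lesssim n^{-c}|\gamma|_\infty+n^{-1/2}|(A\gamma)_j|.$$

*Mean.* From now on both screens have been applied. Discarded coordinates have $a_j=b_j=\hat\theta_j=0$, so (12)–(16) hold for all $j$. Using (16) for the coordinates that are not good, we obtain $\|\hat\theta-\theta\|^2\le n^{-c}\sqrt p/n$.

The second screen ensures $|EV_j|\lesssim n^{-1/2}$ for every $j$. By (14) and (16), $|b_j|\lesssim n^{-1/2}$ as well. Combining this with (13) and (8),

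$$n\sum_jb_j^2\lesssim\sum_j\min\big(1,\delta_j^2+n\delta_j^{2L+2}\big)\le n^{-c}\sqrt p.$$

Since $p/n^2\le n^{-\kappa}\sqrt p/n$, (14) now gives the second bound in (11).

*Covariance.* Let $\mathbf a=(a_j(R_j(T)))_{j\le p}$, and write $V-V^\circ=(Y-\bar Y)\mathbf a+\mathbf z$. By (13), $\|\mathbf a\|^2\lesssim p/n+\sum_j\delta_j^2$. The second moment matrix of the first term thus has trace, and hence Frobenius norm, at most $n^{-c}\sqrt p$.

Apply Lemma A.2 to $\boldsymbol\phi$ and, conditionally on $(T,\varepsilon)$, to $(\hat\phi_j(Z_j))_j-\mathbf a$. With Hölder's inequality this gives $\|E\mathbf z\mathbf z^{\mathrm T}\|\lesssim1$. For good $j$, (13), (17) and $\|Y-\bar Y-Y^\circ\|_4\le n^{-c}$ give $E\mathbf z_j^2\le n^{-c}$. Thus $\mathrm{tr}\,E\mathbf z\mathbf z^{\mathrm T}\le n^{-c}p$, and $\|E\mathbf z\mathbf z^{\mathrm T}\|_F^2\le n^{-c}p$. The last bound in (11) follows. ∎

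**Lemma A.4** *Under the conditions of Lemma* A.3, *if $\liminf p^{-1}\mathrm{tr}\,\Sigma_\phi>0$, then $W_n-\mu_n\xrightarrow{d}N(0,1)$.*

*Proof* Condition on typical pilot samples. Put $\Sigma^\circ=\mathrm{Cov}(V^\circ)=(\sigma^2-\|\gamma\|^2)\Sigma_\phi$ and

$$S_i=\sum_{l<i}V_l^\circ,\qquad U_i^\circ=S_i^{\mathrm T}V_i^\circ,\qquad s^2=\sum_iEU_i^{\circ2}=\binom N2\|\Sigma^\circ\|_F^2\ge cn^2p.$$

Lemma A.2 gives $\|u^{\mathrm T}V^\circ\|_4\lesssim\|u\|$. Hence $EU_i^{\circ4}\lesssim E\|S_i\|^4\lesssim n^2p^2$, and

$$\mathrm{Var}(S_i^{\mathrm T}\Sigma^\circ S_i)\le nE(V^{\circ\mathrm T}\Sigma^\circ V^\circ)^2+2n^2\,\mathrm{tr}\{(\Sigma^\circ)^4\}\lesssim np^2+n^2p.$$

The conditional variances of the martingale differences $U_i^\circ/s$ therefore sum to $1+O_P(n^{-c})$, and their fourth moments sum to $O(n^{-c})$. The martingale central limit theorem and Markov's inequality give

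$$\sum_iU_i^\circ/s\xrightarrow{d}N(0,1),\qquad\sum_iU_i^{\circ2}/s^2=1+O_P(n^{-c}),\qquad\max_i|U_i^\circ|/s=O_P(n^{-c}).\tag{18}$$

Let $\nu=EV$ and $\tilde V_i=V_i-\nu$. Then $U_i-U_i^\circ=(i-1)\|\nu\|^2+\mathcal E_i$, where

$$\mathcal E_i=\sum_{l<i}\big(\tilde V_i^{\mathrm T}\tilde V_l-V_i^{\circ\mathrm T}V_l^\circ\big)+\sum_{l<i}\nu^{\mathrm T}(\tilde V_i+\tilde V_l).$$

The terms in the first sum are centered and uncorrelated over distinct pairs. For independent centered vectors, $E(a^{\mathrm T}b)^2\le\|\mathrm{Cov}\,a\|_F\|\mathrm{Cov}\,b\|_F$. By (11), each of these terms thus has second moment at most $n^{-c}p$. Also

$$E(\nu^{\mathrm T}\tilde V)^2\lesssim(\sqrt p/n)(1+n^{-c}\sqrt p)\le n^{-1-c}p.$$

Therefore $E(\sum_i\mathcal E_i)^2+\sum_iE\mathcal E_i^2\le n^{-c}s^2$. Moreover $\sum_i(i-1)^2\|\nu\|^4\lesssim np$. It follows that the last two statements of (18) hold for $U_i$, and, by (11),

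$$\sum_iU_i/s=\sum_iU_i^\circ/s+\mu_n+o_P(1),\qquad\mu_n\lesssim1.$$

Consequently $\epsilon=\max_i|U_i|\,|\sum_iU_i|/\sum_iU_i^2=O_P(n^{-c})$. When $\epsilon<1$, the $U_i$ take both signs. Then $l_n=2\sum_i\log(1+tU_i)$, where all $1+tU_i>0$ and

$$\sum_iU_i=t\sum_i\frac{U_i^2}{1+tU_i}.$$

This equation implies $|t|\max_i|U_i|\le\epsilon/(1-\epsilon)$. A Taylor expansion now gives $l_n=\{1+O(\epsilon)\}(\sum_iU_i)^2/\sum_iU_i^2$, which proves the lemma. ∎

*Proof of Theorems* 2.1 *and* 2.2 Combine Lemmas A.1 and A.4. Under $H_0$, $\mu_n=0$. ∎

*Proof of Corollary* 2.3 Marcinkiewicz's theorem [23] states that if a characteristic function is the exponential of a polynomial, then that polynomial has degree at most two. A non-Gaussian sub-Gaussian law therefore has infinitely many nonzero cumulants. Choose $L$ as stated, and let $\varkappa\ne0$ be the cumulant of order $L+2$.

By (4), $\phi_j(x)$ is the derivative of order $L+1$ of $e^{tx}/Ee^{td_j}$ at $t=0$. Differentiating $E(F_ke^{td_j})/Ee^{td_j}$ gives $E\{F_k\phi_j(d_j)\}=\varkappa\Gamma_{jk}^{L+1}$. Hence

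$$\mathrm{Var}\,\phi_j(d_j)\ge\varkappa^2,\qquad\Theta=\varkappa\,(\Gamma_{jk}^{L+1})_{j,k}\,\Gamma^{\mathrm T}.$$

Both matrices in this product have bounded norms and bounded inverses. For $k>j$, the variable $d_k-\varrho^{k-j}d_j$ is independent of $d_j$, so $|(\Sigma_\phi)_{jk}|\le C|\varrho|^{k-j}$. Thus $\|\Sigma_\phi\|_F\asymp\sqrt p$ and $\|\Theta\beta\|\asymp\|\beta\|$. ∎

*Proof of Theorem* 3.1 Under B1, $\Theta$ and $\Sigma_\phi$ are multiples of $I_p$. The limit follows from Lemmas A.1 and A.4.

For the second claim we use polynomial approximation of Fisher information, an idea due to Kagan [24]. Let $v$ be the infimum of $EG(\xi)^2$ over polynomials with $EG'(\xi)=1$. We show that $v\le1/J$.

This is clear if $v=0$. If $v>0$, the Riesz representation theorem gives a function $\psi_0$ with $E\psi_0(\xi)^2\le1/v$ and $EG'(\xi)=E\{G(\xi)\psi_0(\xi)\}$ for all polynomials $G$. The power series of $e^{itx}$ converges in $L^2(f)$, so this identity extends to $e^{itx}$. By Fourier inversion it extends to $C_c^\infty$. Hence $J\le1/v$.

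Take a nearly minimizing $G$, which we may center, and put $\phi=x-G$. Then $\phi[f]=\phi$. If $J>1$ we may arrange $EG(\xi)^2<1$, so that $E\phi(\xi)^2>0$, and

$$\mathrm{eff}(\phi)\ge2E\xi\phi(\xi)-E\phi(\xi)^2=1-EG(\xi)^2.$$

This proves the theorem.

For Remark 3.2, replacing $G$ by its odd part preserves $EG'(\xi)$ and does not increase $EG(\xi)^2$. For Remark 3.3, the pooled moments typically have error at most $n^{-c}$, because all but $n^{-c}p$ coordinates are good and each summand is $\lesssim1$. The minimizer $G_D$ is a smooth function of the moments when the support is infinite. The proof of Lemma A.3 is unchanged by a pilot-dependent perturbation of size $n^{-c}$ in the coefficients of $\phi$. ∎

*Proof of Theorem* 3.2 Theorem 3.1 holds along every sequence of models, and hence uniformly. Using it at levels slightly below $\alpha$ shows that $\liminf\Pi_n$ is at least (3). For Gaussian $f$, use the constant test $\mathcal T=\alpha$. It remains to prove the converse.

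*The models.* Fix $a\in(0,1]$; constants below may depend on $a$. Let $T$ be uniform on $[0,1]$ and $G=\sqrt2\cos(2\pi T)$. Put

$$w=\frac1{aJ},\qquad\lambda_a=\lambda(1+a^2),\qquad\tau=\frac{\lambda_a\sqrt p}{n},\qquad b=\sqrt{\tau/p}.$$

If $J=\infty$, read both $w$ and $Jw^2$ as zero. For $\beta\in\{-b,b\}^p$, consider the following models, in which $T$, $F$ and $\varepsilon$ are independent:

$$\begin{aligned}
P_0:&\quad X=F,&&Y=aG+\varepsilon,&&\varepsilon\sim N(0,1);\\
P_\beta:&\quad X=F-wG\beta,&&Y=F^{\mathrm T}\beta+aG+\varepsilon,&&\varepsilon\sim N(0,1-\tau).
\end{aligned}$$

The second is model (1) with $g=(a+w\tau)G$. Both have $\sigma^2=1+a^2$ and satisfy A2 with the cosine basis. Thus $P_0\in\mathcal P_0$ and $P_\beta\in\mathcal P_1$. Note that $\tau\to0$ and $npb^3=O(p^{1/4}n^{-1/2})\to0$.

*One observation.* Let $\omega_v$ be the $N(0,v)$ density, and define

$$q(y)=E\omega_1(y-aG),\qquad q_1(y)=E\{G\,\omega_1(y-aG)\},$$

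$$\mathcal K(s,s')=\int\frac{\omega_{1-\tau}(y-s)\,\omega_{1-\tau}(y-s')}{q(y)}\,dy.$$

Jensen's inequality gives $q\ge e^{-1/2}\omega_1$. Hence $\mathcal K$ and its derivatives up to order four are bounded by $Ce^{C(s^2+s'^2)}$.

Fix $\beta,\beta'$, and let $\rho=\beta^{\mathrm T}\beta'$.  Let $G'$ be an independent copy of $G$. Put $u=-wG\beta$, $u'=-wG'\beta'$ and $\ell_t(x)=f(x-t)/f(x)$, with $\ell_0=1$ for every law. Integrating over the response gives

$$\int\frac{dP_\beta\,dP_{\beta'}}{dP_0}=E\Big[\prod_j\ell_{u_j}(F_j)\ell_{u_j'}(F_j)\;\mathcal K\big(aG+\beta^{\mathrm T}(F-u),\,aG'+\beta'^{\mathrm T}(F-u')\big)\Big].\tag{19}$$

Condition on $G,G'$. By B3 and $E\ell_t(\xi)=1$,

$$m_j=E\{\ell_{u_j}(\xi)\ell_{u_j'}(\xi)\}=1+Jw^2GG'\beta_j\beta_j'+O(b^3).$$

Thus $\prod_jm_j=e^{Jw^2GG'\rho}\{1+O(pb^3)\}$. Give $F_j$ the law with density $\ell_{u_j}\ell_{u_j'}/m_j$ relative to $f$. By B3, this law has mean $u_j+u_j'+O(b^2)$ and variance $1+O(b)$. It is uniformly sub-Gaussian by the Cauchy–Schwarz inequality.

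Now replace, one at a time, the independent vectors $(\beta_j(F_j-u_j),\beta_j'(F_j-u_j'))$ by

$$(\beta_ju_j',\,\beta_j'u_j)+(\beta_j,\beta_j')N_j,\qquad N_j\ \text{i.i.d. }N(0,1).$$

Their first two moments differ by $O(b^3)$, and their sub-Gaussian norms are $O(b)$. Every intermediate sum has sub-Gaussian norm $O(\sqrt\tau)=o(1)$, so the bound on the derivatives of $\mathcal K$ has a bounded second moment there. By Taylor's formula, each replacement changes the expectation by $O(b^3)$.

Therefore (19) equals $H(\rho)+O(pb^3)$, uniformly in $\beta,\beta'$, where

$$H(\rho)=E\big[e^{Jw^2GG'\rho}\,\mathcal K(aG-w\rho G'+\zeta,\ aG'-w\rho G+\zeta')\big].$$

Here $(\zeta,\zeta')$ is centered normal, independent of $(G,G')$, with variances $\tau$ and covariance $\rho$. By Gaussian integration by parts, differentiation in $\rho$ applies to $\mathcal K$ the operator

$$Jw^2GG'-wG'\partial_s-wG\partial_{s'}+\partial_s\partial_{s'}.$$

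Hence $|H''|\le C$ on $[-\tau,\tau]$. At $\rho=0$, averaging over $\zeta,\zeta'$ turns $\omega_{1-\tau}$ into $\omega_1$. This gives

$$H(0)=1,\qquad H'(0)=\iota_a:=\int\frac{Jw^2q_1^2+2wq_1q'+q'^2}{q}\,dy.$$

As $a\to0$, we have $q\to\omega_1$, $q_1/a\to y\omega_1$ and $q'\to-y\omega_1$. By dominated convergence,

$$\iota_a\to\frac1J-\frac2J+1=1-\frac1J.\tag{20}$$

*The mixture.* Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the laws $P_\beta^n$ against $P_0^n$. For independent uniform $\beta,\beta'$,

$$E_0\mathcal L^2\le e^{o(1)}E\exp(n\iota_a\rho+Cn\rho^2).$$

Here $n\rho=\lambda_aS$, where $S$ is a normalized sum of $p$ independent signs, and $n\rho^2=\lambda_a^2S^2/n$. The central limit theorem and the sub-Gaussian tails of $S$ give

$$\limsup E_0\mathcal L^2\le e^{\mu_a^2},\qquad\mu_a=\iota_a\lambda_a/\sqrt2.\tag{21}$$

*From the second moment to power.* We use the principle, familiar from [25], that a statistic which accounts for the whole second moment determines the likelihood ratio.

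Suppose that $f$ is not Gaussian. Take $W_n$ from Theorem 3.1 with $r=1$, and let $\mu=\mathrm{eff}(\phi)\lambda/\sqrt2$. Then $W_n$ tends in law to $N(0,1)$ under $P_0^n$, and to $N(\mu,1)$ under the mixture. Put $h_M(x)=\min(e^{\mu x-\mu^2/2},M)$. Expanding the square and using (21),

$$0\le\limsup_{M\to\infty}\limsup_{n\to\infty}E_0\{\mathcal L-h_M(W_n)\}^2\le e^{\mu_a^2}-e^{\mu^2}.\tag{22}$$

Any test with $E_0\mathcal T\le\alpha$ satisfies

$$E_0\{\mathcal Th_M(W_n)\}\le\alpha h_M(z_\alpha)+E_0\{h_M(W_n)-h_M(z_\alpha)\}_+.$$

As $n\to\infty$ and then $M\to\infty$, the right side tends to $\Phi(\mu-z_\alpha)$. Since $\inf_{\mathcal P_1}E\mathcal T\le E_0(\mathcal T\mathcal L)$, the Cauchy–Schwarz inequality gives

$$\limsup\Pi_n\le\Phi(\mu-z_\alpha)+\big(e^{\mu_a^2}-e^{\mu^2}\big)^{1/2}.$$

For Gaussian $f$, the same bound holds with $\mu=0$, by comparing $\mathcal L$ with the constant one.

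Let $a\to0$. By (20) and (22), $\mathrm{eff}(\phi)\le1-1/J$, and by Theorem 3.1 we may let $\mathrm{eff}(\phi)\to1-1/J$. The square root then vanishes, and the bound tends to (3). ∎
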